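# Reinforcement Learning for High Dimensional Linear Quadratic Systems with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahimi, Javanmard and Van Roy showed that a sparse linear quadratic (LQ) system with $p$ states can be controlled with regret $\tilde O(p\sqrt T)$, and proposed advertising in social networks as an application. Their analysis, like much later work, treats spectral norms of the system as constants. These norms grow with $p$ when some nodes have many followers.

We determine the minimax regret for such networks up to logarithmic factors. If $\pi_j$ is the influence of node $j$, measured by a Katz centrality, then the regret per node is the solution $m$ of
$$m=T\cdot\operatorname{average}_j\frac{\pi_j^2}{\pi_j+m}.$$
One algorithm attains this rate without knowing the graph or the influences, and without an identifiability condition. A matching lower bound holds for every influence profile.

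When influence has a power law tail of index $\alpha>1$ and $T\le p$, the regret is $\tilde\Theta(pT^{\max\{1/2,\,1/\alpha\}})$. A single node followed by a constant fraction of the network makes the sparse problem as hard as the dense one.

## 1 Introduction

We consider the adaptive control of the system
$$x(t+1)=A^0x(t)+B^0u(t)+w(t+1),\qquad c(t)=x(t)^{\mathsf T}Qx(t)+u(t)^{\mathsf T}Ru(t).$$
Here $x(t)\in\mathbb R^p$, $u(t)\in\mathbb R^r$, $x(0)=0$, $u(0)=0$, and the $w(t)$ are independent standard normal vectors. The matrices $Q,R\succeq I$ are known. The matrix $\Theta^0=[A^0,B^0]$ is unknown and has at most $k$ nonzero entries per row. With $J_*$ the optimal average cost, the regret of a policy is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tc(t)-TJ_* .$$

Regret of order $\sqrt T$ was first obtained in [2]. Certainty equivalence with added exploration also attains it [3], and the optimal rate for dense systems is $\tilde\Theta(\sqrt{r^2pT})$ [4]. Building on the identification results of [9], Ibrahimi, Javanmard and Van Roy [1] obtained $\tilde O(p\sqrt T)$ for sparse systems under an identifiability condition. Since $J_*\ge p$, their controller is nearly optimal after $\mathrm{polylog}(p)$ steps.

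Later work reduced the dependence on dimension in other ways. Fattahi, Matni and Sojoudi [6] treat systems with sparse rows and columns. Sudhakara et al. [7] exploit a structured coupling between subsystems. Boveiri and Mohajerin Esfahani [8] treat sparse uncertainty entering through a known input channel. Perdomo et al. [5] obtain rates governed by the spectrum of the noise covariance.

The bounds of [1, 3, 4, 5] depend polynomially on spectral norms, such as that of the Riccati solution. This matters for the application that motivated [1]. In a social network each user follows few others, so the rows of $\Theta^0$ are sparse, but some users are followed by very many. If one node has $d$ followers with weight $1/2$, then $\|A^0\|_2\ge\sqrt d/2$, and the Riccati solution can have norm of order $d$. Yet every state can still have bounded variance, and every row can still be estimated from $O(\log p)$ samples. Can such a network also be *controlled* after so few steps?

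We show that the answer is determined by the tail of the influence distribution. For $r=p$, the minimax regret is as follows, up to logarithmic factors.

| Influence profile | Minimax regret |
|---|---|
| Bounded second moment, or tail index $\alpha\ge2$ | $p\sqrt T$ |
| Tail index $1<\alpha<2$, and $T\le p$ | $p\,T^{1/\alpha}$ |
| Tail index $1<\alpha<2$, and $T\ge p$ | $p^{1/2+1/\alpha}\sqrt T$ |
| One node with influence of order $p$ | $\min\{pT,\ p^{3/2}\sqrt T\}$ |

The first row extends the rate of [1] to systems whose spectral norms grow polynomially in $p$. The second shows that the $\sqrt T$ law fails for heavier tails throughout the high dimensional regime. The last row is the rate of a dense system, although two nonzero entries per row suffice to produce it. A threshold at $\alpha=2$ also appears, for a different question, in the study of aggregate fluctuations [11], from which we borrow the term *influence vector*.

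The upper bound has two main new ingredients. The first is a perturbation bound for optimal closed loop responses that needs neither a bound on the Riccati solution nor a mixing rate for the optimal closed loop. The second is a causal filter that limits the planned energy at every node. It is needed because a node may have many followers through edges too weak to detect, so the estimation error can have large spectral norm.

We describe controllers by their responses, as in system level synthesis [12]. Projecting reconstructed disturbances was used to handle saturation in [13], and the potential in our filter is the exponential-of-quadratic criterion of [14]. The main lower bound combines an input of small gain and unknown sign, as in [15], with the difficulty of locating a weak coordinate by adaptive sensing [16].

**Notation:** Let $q=p+r$, $T\ge2$, $\ell=\log(qT)$, $N=\operatorname{diag}(Q,R)$ and $y(t)=(x(t),u(t))\in\mathbb R^q$. The coordinates of $y(t)$ are called nodes. Node $i$ follows node $j$ if $\Theta^0_{ij}\ne0$.

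A signal written without a time argument is the stacked sequence over $t=1,\dots,T$. A matrix defined for one time step acts on sequences blockwise. For vectors or matrices, $\langle X,Y\rangle_M=\operatorname{tr}(X^{\mathsf T}MY)$ and $\|X\|_M^2=\langle X,X\rangle_M$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms and $\|\cdot\|_F$ is the Frobenius norm.

For $\pi\in[1,\infty)^q$, let $\pi_{(1)}\ge\dots\ge\pi_{(q)}$ be its sorted entries, and put
$$\psi_\pi(m)=\sum_{j=1}^q\frac{\pi_j^2}{\pi_j+m}.$$
The letter $C$ denotes constants that depend only on the parameters $k,\kappa,\rho$ of Definition 3.1.

## 2 Algorithm

The algorithm explores until a data dependent test succeeds. It then simulates the optimal closed loop of the estimated model and makes the real system track the simulation.

It is given $T,N,k,\kappa,\rho$ and a stabilizing gain $L$, which is zero for the networks of Proposition 3.2 below. Put
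$$\tilde L=[I,-L^{\mathsf T}]^{\mathsf T},\qquad\theta=\frac{2+\rho}3,\qquad\beta=\frac2{(1-\theta)^2}.$$
Let $m_0$ be the least power of two that is at least $36\kappa^2/(1-\rho)^2$. The constants $c_1,c_2,c_3$ are fixed in Appendix A.3.

**Estimating the model:** During exploration $u(t)=-Lx(t)+\xi(t)$, with independent standard normal $\xi(t)$. For $m=m_0,2m_0,4m_0,\dots$, an estimate $\hat\Theta=[\hat A,\hat B]$ is formed at time $\tau_m=n+1$, where $n=\lceil c_3m\ell\rceil$. Write $\mathbb E_n$ for the average over $1\le t\le n$, and let $\eta=c_1\sqrt{\ell/n}$.

The matrix $\hat B$ is $\mathbb E_n[x(t+1)\xi(t)^{\mathsf T}]$ with all entries of modulus at most $\eta$ set to zero. Row $i$ of $\hat A$ is obtained from the Dantzig selector [17],
$$\min_a\|a\|_1\quad\text{subject to}\quad\big\|\mathbb E_n\big[(x_i(t+1)-\hat B_iu(t)-a^{\mathsf T}x(t))\,x(t)\big]\big\|_\infty\le c_2\eta,\tag{1}$$
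by setting all entries of modulus at most $8\sqrt k\,c_2\eta$ to zero.

**Deciding when to stop:** Let $\hat U_t=\tilde L(\hat\Theta\tilde L)^t$ and
$$\Gamma=\sum_{t=0}^{T-1}\theta^{-2t}\,\hat U_t^{\mathsf T}N\hat U_t\succeq I.$$
Let $\gamma_1\ge\dots\ge\gamma_p$ be the eigenvalues of $\Gamma$, and set $\gamma_i=1$ for $p<i\le q$. Exploration stops at the first $m$ for which
$$qm\ge T\psi_\gamma(m).\tag{2}$$
From then on $m,\hat\Theta,\Gamma$ are frozen, and $\tau=\tau_m$.

**Simulating the optimal closed loop:** Let $\hat Z\in\mathbb R^{qT\times pT}$ map disturbances to the trajectory of the model $\hat\Theta$ under its optimal controller for horizon $T$. It is computed by the Riccati recursion.

For $0\le\nu<\log_2m$, let $P_\nu$ be the spectral projector of $\Gamma$ for the interval $[2^\nu,2^{\nu+1})$, and let $n_\nu$ be its rank. Put $P=\sum_\nu P_\nu$. The simulated trajectory is
$$\hat y=(\hat x,\hat u)=\hat ZPv,$$
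where $v(t)=0$ for $t\le\tau$, and $v(t)$ for $t>\tau$ is defined next.

**Filtering the residuals:** Let $X_{j\nu}$ consist of the $T$ rows of $\hat ZP_\nu/\sqrt{8\beta^22^\nu}$ that belong to node $j$. With independent standard normal $g_s\in\mathbb R^p$, define
$$V_{j\nu}(z_1,\dots,z_t)=\log\mathbb E\exp\|X_{j\nu}(z_1,\dots,z_t,g_{t+1},\dots,g_T)\|_2^2 .$$
This is an explicit convex quadratic function (Appendix A.3). Let $\mathcal K_t$ be the set of $z\in\mathbb R^p$ such that, for all $j$ and $\nu$,
$$\|P_\nu z\|_2^2\le25\ell n_\nu,\qquad V_{j\nu}(v(1),\dots,v(t-1),z)\le V_{j\nu}(v(1),\dots,v(t-1))+5\ell.\tag{3}$$
Then $v(t)$ is the projection of the residual $x(t)-\hat\Theta y(t-1)$ onto $\mathcal K_t$ in the norm $\|\cdot\|_\Gamma$.

> **Algorithm**
>
> 1. Apply $u(t)=-Lx(t)+\xi(t)$. At each time $\tau_m$, compute $\hat\Theta$ and $\Gamma$. Continue until (2) holds or the horizon ends.
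> 2. Compute $\hat Z$ and the projectors $P_\nu$.
> 3. For $t=\tau+1,\dots,T$, compute $v(t)$ and $\hat y(t)$, and apply $u(t)=\hat u(t)-L(x(t)-\hat x(t))$.

Every step is linear algebra or a convex program of size polynomial in $q$ and $T$.

## 3 Main Results

We replace spectral norm bounds by a weight on each node. Only the average weight has to be bounded.

**Definition 3.1.** Fix $k,\kappa\ge1$ and $\rho\in(0,1)$, and let $U_t=\tilde L(\Theta^0\tilde L)^t$. The system is *regular* if each row of $\Theta^0$ has at most $k$ nonzero entries, all of modulus at most $\kappa$, and each row of $U_t[I,B^0]$ has Euclidean norm at most $\kappa\rho^t$ for all $t\ge0$.

A vector $\pi\in\mathbb R^q$ is an *influence vector* if $\Pi=\operatorname{diag}(\pi)$ satisfies:

- (I1) $N\preceq\Pi$ and $\sum_j\pi_j\le\kappa q$.
- (I2) $\sum_{i:\,\Theta^0_{ij}\ne0}\pi_i\le\kappa\pi_j$ for every node $j$.
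- (I3) $\|U_tx\|_\Pi\le\kappa\rho^t\|x\|_\Pi$ for all $x\in\mathbb R^p$ and $t\ge0$.

When $\Pi$ acts on $\mathbb R^p$, it means the leading $p\times p$ block.

Regularity gives each node bounded variance during exploration. Condition (I2) says that a node inherits the weight of its followers. Condition (I3) is stability in the weighted norm. None of the conditions involves the optimal controller.

Suppose that rows and columns are both sparse, $\|A^0-B^0L\|_2\le\rho$, and $\Theta^0,L,N$ have bounded spectral norms. Then the system is regular and a constant vector is an influence vector. Our main example has no restriction on columns.

**Proposition 3.2.** *Call a system a* damped network *if $N=I$, the rows of $\Theta^0$ are $k$-sparse, $\|A^0\|_\infty\le\rho^2$ and $\|B^0\|_\infty\le1$. Define its Katz centrality [10] by*
$$\pi_j=1+\sum_{i=1}^p\pi_iW_{ij},\qquad W_{ij}=|\Theta^0_{ij}|+\frac{1-\rho^2}{2k}\,\mathbf 1\{\Theta^0_{ij}\ne0\}.$$
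*With $L=0$ and $\kappa=5k/(1-\rho^2)$, every damped network is regular and its Katz centrality is an influence vector.*

Let $m_*=m_*(\pi,T)$ be the unique positive solution of
$$qm_*=T\psi_\pi(m_*).\tag{4}$$
Since $\psi_\pi(m)\ge q/(1+m)$, we have $m_*\ge\max\{1,\sqrt T/2\}$.

**Theorem 3.3.** *For every regular system and every influence vector $\pi$ of that system, the algorithm satisfies*
$$\mathrm{Reg}(T)\le C\,q\,m_*(\pi,T)\log^3(qT).$$

A *profile* is a sequence $\bar\pi_1\ge\dots\ge\bar\pi_q\ge1$ with sum at most $\kappa_0q$. Let $\mathcal S(\bar\pi)$ be the class of damped networks with $r=p$, $k=2$ and $\rho^2=1/2$ whose Katz centrality satisfies
$$\sum_{i\le n}\pi_{(i)}\le9\sum_{i\le n}\bar\pi_i\qquad\text{for all }n\le q.$$

**Theorem 3.4.** *There are $c,T_0>0$, depending only on $\kappa_0$, such that the following holds. For every $p\ge4$, $T\ge T_0$ and profile $\bar\pi$, every policy has*
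$$\mathrm{Reg}(T)\ge c\,q\,m_*(\bar\pi,T)$$
*on some system in $\mathcal S(\bar\pi)$. This remains true if $A^0$ is known.*

**Corollary 3.5.** *In the setting of Theorem 3.4, the minimax regret over $\mathcal S(\bar\pi)$ is $\tilde\Theta(q\,m_*(\bar\pi,T))$. The algorithm attains it for all profiles simultaneously. In particular, the table in Section 1 holds, where tail index $\alpha$ means $\bar\pi_i=(q/i)^{1/\alpha}$.*

*Proof.* Domination of the partial sums of two decreasing sequences implies domination of $\sum_i f(\cdot)$ for every increasing convex $f$ [19]. Taking $f(z)=z^2/(z+m)$ gives $\psi_\pi\le81\psi_{\bar\pi}$ on $\mathcal S(\bar\pi)$. Hence $m_*(\pi,T)\le81m_*(\bar\pi,T)$, and the two theorems give the rate.

The first row of the table follows from $\psi_{\bar\pi}(m)\le\|\bar\pi\|_2^2/m$. For $1<\alpha<2$, splitting the sum at $i=qm^{-\alpha}$ gives $\psi_{\bar\pi}(m)\asymp qm^{1-\alpha}$ for $1\le m\le q^{1/\alpha}$, and $\psi_{\bar\pi}(m)\asymp q^{2/\alpha}/m$ for larger $m$. For $\bar\pi=(q,1,\dots,1)$ we have $\psi_{\bar\pi}(m)\asymp q^2/(q+m)$. Solving (4) gives the other rows. ∎

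In a large network with $1<\alpha<2$, the time needed to come within a factor $1+\epsilon$ of the optimal cost is therefore $\epsilon^{-\alpha/(\alpha-1)}$, up to logarithms. This replaces the $\epsilon^{-2}$ of [1].

The proof of Theorem 3.4 hides weak edges. The next result shows that hubs can force a polynomial learning time even when the graph is known and has no weak edges.

**Theorem 3.6.** *There are absolute constants $c,T_0>0$ with the following property. For $T_0\le T\le p^{1/8}$ there are two damped networks, with $r=p$, $k=2$ and $\rho^2=1/2$, such that every policy has regret at least $cpT$ on one of them. The two networks have the same graph, differ in one entry, and have all nonzero entries of modulus at least $1/4$.*

These results concern expected regret at a known horizon. The upper bound holds for all $r$, but we prove its optimality only for $r=p$, and we do not optimize the dependence on $k,\kappa,\rho$. Definition 3.1 neither contains nor is contained in the assumptions of [1].

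## 4 Analysis

### 4.1 Proof of Theorem 3.3

Proofs of the lemmas and of Proposition 4.5 are in the Appendix.

#### 4.1.1 Optimal responses

For a model $\Theta$, let $(\mathcal Dy)(t)=x(t)-\Theta y(t-1)$, with $y(0)=0$. A matrix is *causal* if it is block lower triangular in time. A *response* is a causal matrix $Z$ with $\mathcal DZ=I$. Responses are exactly the closed loop maps $w\mapsto y$ of linear policies. The gain $L$ gives the response $\mathcal U$ whose $(t,s)$ block is $\tilde L(\Theta\tilde L)^{t-s}$ for $t\ge s$.

Fix a $q\times q$ matrix $M\succ0$. Let $\mathsf P_s$ be the $M$-orthogonal projector onto
$$\mathcal V_s=\{y:\ \mathcal Dy=0,\ \ y(t)=0\text{ for }t<s\}.$$
Define $Z_M$ by applying $I-\mathsf P_s$ to block column $s$ of $\mathcal U$, for each $s$. Then $Z_M$ is a response, and
$$\langle Z_M,Y\rangle_M=0\quad\text{for every causal }Y\text{ with }\mathcal DY=0.\tag{5}$$
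Thus $Z_M$ is the unique response minimizing $\|\cdot\|_M$. It is the closed loop map of the finite horizon Riccati controller for the stage cost $M$.

**Lemma 4.1.** *Let $\Theta$ be any model and $G\succ0$. Suppose $\|\tilde L(\Theta\tilde L)^tx\|_M\le\theta^t\|x\|_G$ for all $x$ and $0\le t<T$. Then $\|\mathcal Uz\|_M\le\beta\|z\|_G$ and $\|Z_Mz\|_M\le\beta\|z\|_G$ for every sequence $z$.*

From now on $\mathcal D,\mathcal U$ and $Z=Z_N$ refer to $\Theta^0$, and hats refer to $\hat\Theta$. Put $\Delta=\hat{\mathcal D}-\mathcal D$, so that $(\Delta y)(t)=(\Theta^0-\hat\Theta)y(t-1)$. By Lemma 4.1 and the definition of $\Gamma$, for every estimate,
$$\|\hat{\mathcal U}z\|_N\le\beta\|z\|_\Gamma,\qquad\|\hat Zz\|_N\le\beta\|z\|_\Gamma.\tag{6}$$

Suppose a matrix $E$ vanishes outside the support of $\Theta^0$ and has entries of modulus at most $\epsilon$. Cauchy–Schwarz and (I2) give
$$\|Ez\|_\Pi^2\le k\epsilon^2\sum_i\pi_i\sum_{j:\,\Theta^0_{ij}\neq0}z_j^2\le k\kappa\epsilon^2\|z\|_\Pi^2.\tag{7}$$
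Together with (I3), this shows that $\mathcal D$ and $\mathcal U$ are bounded by $C$ as operators for the norm $\|\cdot\|_\Pi$. Lemma 4.1 also gives $\|Zz\|_N\le C\|z\|_\Pi$.

Finally, consider any policy with finite second moments. The matrix $Y=\mathbb E[(y-Zw)w^{\mathsf T}]$ is causal and satisfies $\mathcal DY=0$. By (5),
$$\mathbb E\|y\|_N^2=\|Z\|_N^2+\mathbb E\|y-Zw\|_N^2.$$
The optimal stationary controller, started at zero, has expected cost at most $J_*$ at every step. So $\|Z\|_N^2\le TJ_*$, and
$$\mathrm{Reg}(T)\le\mathbb E\|y-Zw\|_N^2.\tag{8}$$

#### 4.1.2 Good events

Call the estimate at level $m$ *accurate* if its support is contained in that of $\Theta^0$ and each entry has error at most $(k\kappa m)^{-1/2}$. Define
$$\mathcal E_1=\{\text{every estimate computed is accurate}\},\qquad\mathcal E_2=\{w(t)\in\mathcal K_t\text{ for all }\tau<t\le T\}.$$
If (2) never holds, we set $\tau=T$ and $\hat y=0$.

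**Lemma 4.2.** *The sets $\mathcal K_t$ are nonempty, closed and convex. Each of $\mathcal E_1$ and $\mathcal E_2$ has probability at least $1-T^{-3}$.*

#### 4.1.3 Technical lemmas

The following quantity couples the unknown influences with the observed spectrum:
$$\chi=\sum_{i=1}^q\pi_{(i)}\frac{\gamma_i}{\gamma_i+m}.$$
The next lemma holds whether or not the estimate is accurate.

**Lemma 4.3.** *Whenever exploration ends with (2) satisfied,*
$$m\ge\sqrt T/2,\qquad T\chi\le2qm_*,\qquad\|\hat y\|_\Pi^2\le C\ell^3m\,T\chi.$$

**Lemma 4.4.** *Let $\rho_1=(1+2\rho)/3$. If the estimate at level $m$ is accurate, then:*

- *(a) $\|\Delta z\|_\Pi\le m^{-1/2}\|z\|_\Pi$.*
- *(b) $\|\hat U_tx\|_\Pi\le2\kappa\rho_1^t\|x\|_\Pi$ and $\|(U_t-\hat U_t)x\|_\Pi\le Cm^{-1/2}\rho_1^t\|x\|_\Pi$.*
- *(c) $\Gamma\preceq C\Pi$, and $\gamma_i\le C\pi_{(i)}$ for all $i\le q$.*
- *(d) The test (2) succeeds if $m\ge Cm_*$.*

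**Proposition 4.5.** *If the estimate at level $m$ is accurate, then $\|\hat Z-Z\|_N^2\le C\ell\,T\chi$.*

#### 4.1.4 Cost decomposition

*Proof (Theorem 3.3).* Let $\zeta(t)=(0,\xi(t))\mathbf 1\{t\le\tau\}$. By the control law, the sequence $e=y-\hat y-\zeta$ lies in the range of $\tilde L$ at every time. Therefore
$$e=\mathcal U\mathcal De=\hat{\mathcal U}\hat{\mathcal D}e.\tag{9}$$
Draw $\xi(t)$ for all $t\le T$, and let $S=\sum_{t\le T}\|(w(t),\xi(t))\|_\Pi^2$. Then $\mathbb ES\le\kappa qT$ and $\mathbb ES^2\le3(\kappa qT)^2$.

Since $\mathcal Dy=w$, the first identity in (9) gives $y=\mathcal Uw+(I-\mathcal U\mathcal D)(\hat y+\zeta)$. Hence, on every sample path,
$$\|y\|_\Pi^2+\|y-Zw\|_N^2\le C\big(S+\|\hat y\|_\Pi^2\big).\tag{10}$$
By Lemma 4.3 and $m\le T$, we always have $\|\hat y\|_\Pi^2\le C\ell^3Tqm_*$. In particular (8) applies. By Lemma 4.2 and Cauchy–Schwarz, the complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $C\ell^3qm_*$ to its right side.

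By Lemma 4.4(d), there is a deterministic $\bar\tau\le C\ell m_*$ such that, on $\mathcal E_1$, the test succeeds by time $\bar\tau$ unless $T<\bar\tau$. By (10), the part of $\mathcal E_1$ on which the test never succeeds therefore contributes at most $Cq\bar\tau$.

It remains to treat the event $\mathcal G$ on which $\mathcal E_1\cap\mathcal E_2$ holds and the test succeeds. Write $w=w^0+w^1$, where $w^0$ is the part up to time $\tau$. We have $\hat{\mathcal D}y=w+\Delta y$ and $\hat{\mathcal D}\hat y=Pv$. The second identity in (9) then gives $y-Zw=I_1+I_2+I_3+I_4$, where
$$
\begin{aligned}
I_1&=(\hat{\mathcal U}-Z)w^0+(I-\hat{\mathcal U}\hat{\mathcal D})\zeta,&I_2&=(\hat Z-Z)w^1,\\
I_3&=(\hat{\mathcal U}-\hat Z)(I-P)w^1,&I_4&=(\hat Z-\hat{\mathcal U})P(v-w^1)+\hat{\mathcal U}\Delta y.
\end{aligned}
$$

*Exploration.* By Lemma 4.4(a,b), the operators $\hat{\mathcal D}$ and $\hat{\mathcal U}$ are bounded for $\|\cdot\|_\Pi$. Since $\tau\le\bar\tau$,
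$$\mathbb E[\mathbf 1_{\mathcal G}\|I_1\|_N^2]\le Cq\bar\tau\le C\ell qm_*.$$

*Model error and discarded directions.* Condition on the history up to the stopping time $\tau$. This fixes $\mathcal E_1$ and the estimate, and leaves the later disturbances independent and standard normal. Suppose $\mathcal E_1$ holds and the test has succeeded. By Proposition 4.5, the conditional mean of $\|I_2\|_N^2$ is at most $C\ell T\chi$. By (6) and Lemma 4.4(c), that of $\|I_3\|_N^2$ is at most
$$4\beta^2T\sum_{i:\,\gamma_i\ge m}\gamma_i\le CT\chi.$$
Both are at most $C\ell qm_*$ by Lemma 4.3.

*Residual error.* The residual at time $t$ is $w(t)+(\Delta y)(t)$. Projection onto a convex set is nonexpansive, and on $\mathcal E_2$ it fixes $w(t)$. So $\|v-w^1\|_\Gamma\le\|\Delta y\|_\Gamma$. Since $P$ commutes with $\Gamma$, it is a contraction for $\|\cdot\|_\Gamma$. Using (6), Lemma 4.4, (10) and Lemma 4.3 in turn, on $\mathcal G$ we get
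$$\|I_4\|_N^2\le C\|\Delta y\|_\Gamma^2\le\frac Cm\|y\|_\Pi^2\le C\Big(\frac S{\sqrt T}+\ell^3qm_*\Big).$$
The mean of the right side is at most $C\ell^3qm_*$, because $\sqrt T\le2m_*$. Adding the four bounds proves the theorem. ∎

### 4.2 Proof of Theorem 3.4

**The family.** Let $m=m_*(\bar\pi,T)\ge1$ and $H=\lfloor p/4\rfloor$. For each $h\le H$, create a source $s_h$, a hub $z_h$, and $d_h=\lfloor\bar\pi_h/(4\kappa_0)\rfloor$ followers. Since $\sum_hd_h\le p/2$, this uses at most $p$ states.

Sources and unused states are pure noise. The hub and each of its followers $f$ evolve as
$$z_h(t+1)=\tfrac12s_h(t)+b_hu_{j(h)}(t)+\text{noise},\qquad f(t+1)=\tfrac12z_h(t)+\text{noise}.$$
The unknowns are the distinct indices $j(h)$ and the gains $b_h\in\{0,\pm m^{-1/2}\}$. The source, hub and input of group $h$ each have Katz centrality at most $3\bar\pi_h$. All other nodes have centrality $1$. Thus $\pi_{(i)}\le3\bar\pi_{\lceil i/3\rceil}$, and every system in the family lies in $\mathcal S(\bar\pi)$.

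**Regret as a sum of losses.** Put $a_h=1+d_h/4\ge\bar\pi_h/(16\kappa_0)$ and $\phi_h=a_hb_h/(2+2a_hb_h^2)$. Group together the cost of the inputs at time $t$, the hubs at time $t+1$, and the followers at time $t+2$. Apart from terms whose means do not depend on the policy, group $h$ contributes
$$a_h(s/2+b_hu)^2+u^2=(1+a_hb_h^2)(u+\phi_hs)^2+\frac{a_hs^2}{4(1+a_hb_h^2)},$$
where $s=s_h(t)$ and $u=u_{j(h)}(t)$. Define
$$\mathcal L_{j(h)}=(1+a_hb_h^2)\,\mathbb E\sum_{t\le T-2}\big(u_{j(h)}(t)+\phi_hs_h(t)\big)^2,$$
and $\mathcal L_j=\mathbb E\sum_{t\le T-2}u_j(t)^2$ for the other inputs.

The feedback that makes all these losses zero has average cost
$$J=p+\sum_h\Big(\frac{d_h}4+\frac{a_h}{4(1+a_hb_h^2)}\Big),$$
and $J_*\le J\le q$. Every policy has total expected cost at least $(T-2)J+\sum_j\mathcal L_j$. Hence
$$\mathrm{Reg}(T)\ge\sum_j\mathcal L_j-2q.\tag{11}$$

**The information bound.** Fix a policy, and let $\mathcal L^*$ be the maximum of $\sum_j\mathcal L_j$ over the family. We claim that $\mathcal L^*\ge c'qm$ for some $c'=c'(\kappa_0)>0$. We may assume $\mathcal L^*\le qm/600$.

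Draw the injection $j(\cdot)$ uniformly, and draw $b_h=\pm m^{-1/2}$ with independent fair signs. Fix $h$ and condition on the parameters of the other groups. Then $j(h)$ is uniform on a set $\mathcal J$ of at least $3q/8$ inputs.

Let $\mathbb P_{j,\pm}$ be the resulting laws of the trajectory up to time $T-2$, and let $\mathbb P_0$ be the law when $b_h=0$. This last system also belongs to the family. By the chain rule for relative entropy,
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{j,\pm})\le\frac1{2m|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E_0\sum_{t\le T-2}u_j(t)^2\le\frac{\mathcal L^*}{2m|\mathcal J|}\le\frac1{450}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/30$.

For $t\le T-2$, let $F_{j,\pm}=\{|s_h(t)|\ge1,\ \pm s_h(t)u_j(t)\ge0\}$. Since $s_h(t)$ is standard normal, $\mathbb P_0(F_{j,+})+\mathbb P_0(F_{j,-})>0.3$. The average of $\mathbb P_{j,\pm}(F_{j,\pm})$ over $j$ and the sign therefore exceeds $0.15-1/30>0.1$.

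When $b_h$ has sign $\pm$ and $F_{j,\pm}$ occurs, the loss at time $t$ is at least
$$(1+a_hb_h^2)\phi_h^2=\frac{a_h^2}{4(a_h+m)}.$$
Sum over $t$ and $h$. Since $H\ge q/16$ and $\bar\pi$ is decreasing,
$$\mathcal L^*\ge\frac{T-2}{40}\sum_{h\le H}\frac{a_h^2}{a_h+m}\ge\frac{T-2}{640\,(16\kappa_0)^2}\,\psi_{\bar\pi}(m)\ge c'qm.$$
This proves the claim. Since $m\ge\sqrt T/2$, the term $2q$ in (11) is absorbed when $T\ge T_0$. ∎

### 4.3 Proof of Theorem 3.6

In the construction, the optimal controller disposes of disturbances by sending them down a long chain. The learner must decide whether to use the chain before it can test the far end. In this proof $C$ is absolute and $T$ is sufficiently large.

**The two systems.** Let $n=\lfloor T/2\rfloor$ and $n_0=\lceil3\log_2n\rceil$. Use inputs $u_0,\dots,u_n$ and relay states $s_0,\dots,s_n$. The state $s_0$ is pure noise, and
$$s_{i+1}(t+1)=\begin{cases}u_i(t)+\text{noise},&i<n_0,\\ \tfrac12u_i(t)+\text{noise},&n_0\le i<n.\end{cases}$$
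Put $e_i=u_i-2s_i$. For $0\le i\le n$, create a hub whose next state is $e_i(t)/4$ plus noise. Give it $d_i=\lfloor\frac p{16}(2^{-i}+1/n)\rfloor$ followers, as in Section 4.2.

One extra hub has $d_n$ followers, and its next state is $(e_n(t)+\epsilon u_n(t))/4$ plus noise. All remaining states are pure noise. System 0 has $\epsilon=0$, and system 1 has $\epsilon=n^{-7/4}$.

Let $a_i=1+d_i/4\ge\frac p{64}(2^{-i}+1/n)$ and $J_0=p+(d_n+\sum_id_i)/4\le2p$. Grouping costs as before, the total expected cost is at least $(T-2)J_0+\mathcal L/16$, where
$$\mathcal L=\mathbb E\sum_{t\le T-2}\Big[\sum_ia_ie_i(t)^2+a_n\big(e_n(t)+\epsilon u_n(t)\big)^2\Big].$$
Write $\mathcal L^{(0)}$ and $\mathcal L^{(1)}$ for its values in the two systems.

**Small regret in system 0 loads the chain.** In system 0, the feedback $u_i=2s_i$ gives $J_*\le J_0+Cn4^{n_0}\le J_0+Cp/T$. Suppose the regret there is at most $cpT$. Then $\mathcal L^{(0)}\le17cpT$ for $T\ge T_0(c)$. By averaging, some $1\le t_0\le n/4$ satisfies
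$$\sum_{i<n_0}a_i\,\mathbb E_0e_i(t_0+i)^2\le Ccp.$$
Put $t_1=t_0+n_0$. Unrolling the relays gives
$$2^{-n_0}s_{n_0}(t_1)=g+\tfrac12\sum_{i<n_0}2^{-i}e_i(t_0+i),$$
where $g$ is centered normal with variance at least $1$. Since $\sum_i4^{-i}/a_i\le128/p$, Cauchy–Schwarz bounds the second moment of the sum by $Cc$. For small $c$, the event $F=\{|s_{n_0}(t_1)|\ge n^3/2\}$ thus has $\mathbb P_0(F)\ge1/4$.

**The systems are indistinguishable until time $t_1$.** For $t\le t_1\le n-n_0$, the input $u_n(t)$ equals $\sum_{l=0}^{t-1}e_{n-l}(t-l)$ plus a centered normal variable of variance $4t$. Hence
$$\sum_{t\le t_1}\mathbb E_0u_n(t)^2\le2n\cdot\frac{64n}p\,\mathcal L^{(0)}+8n^2\le Cn^3.$$
The relative entropy between the two laws up to time $t_1$ is therefore at most $Cn^3n^{-7/2}$. It follows that $\mathbb P_1(F)\ge1/5$.

**A loaded chain is expensive in system 1.** Put $f_i=e_i(t_0+i)$ for $n_0\le i\le n$, and $f'=f_n+\epsilon u_n(t_0+n)$. Note that $t_0+n\le T-2$. The difference $u_n(t_0+n)-\sum_if_i$ equals $2s_{n_0}(t_1)$ plus a centered normal variable of variance at most $4n$. So, with probability at least $1/6$,
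$$\frac{n^3}2\le\frac{|f'-f_n|}\epsilon+\sum_i|f_i|\le\frac3\epsilon\Big(f'^2+\sum_if_i^2\Big)^{1/2}.$$
Consequently $\mathcal L^{(1)}\ge(p/n)\epsilon^2n^6/C=pn^{3/2}/C$. The zero controller shows that $J_*\le Cp$. The regret in system 1 is thus at least $pn^{3/2}/C-CpT\ge pT$. ∎

## A Proof of technical lemmas

### A.1 Proof of Proposition 3.2

The state block of $W$ has row sums at most $(1+\rho^2)/2$. The Neumann series therefore defines $\pi\ge1$, with $\sum_{i\le p}\pi_i\le2p/(1-\rho^2)$. The input block has row sums at most $3/2$. Hence $\sum_j\pi_j\le5q/(1-\rho^2)$, which gives (I1).

Condition (I2) holds because $W_{ij}\ge(1-\rho^2)/(2k)$ on the support of $\Theta^0$. Condition (I3) follows from
$$\|A^0x\|_\Pi^2\le\rho^2\sum_{i,j}\pi_i|A^0_{ij}|x_j^2\le\rho^2\|x\|_\Pi^2.$$
Finally, each row of $(A^0)^t[I,B^0]$ has $\ell_1$ norm at most $2\rho^{2t}$, so the system is regular. ∎

### A.2 Proof of Lemma 4.1

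For $s+h\le T$, let $g_{s,h}$ be the sequence equal to $\tilde L(\Theta\tilde L)^hz(s)$ at time $s+h$ and zero at other times. Then
$$\mathcal Uz=\sum_h\sum_sg_{s,h},\qquad Z_Mz=\sum_h\sum_s(I-\mathsf P_s)g_{s,h}.$$
For fixed $h$ the sequences $g_{s,h}$ have disjoint supports, so
$$\Big\|\sum_sg_{s,h}\Big\|_M^2=\sum_s\|g_{s,h}\|_M^2\le\theta^{2h}\|z\|_G^2.$$
Elements of $\mathcal V_{s+h+1}$ vanish at time $s+h$, so $\mathsf P_{s+h+1}g_{s,h}=0$. Therefore
$$\sum_s\mathsf P_sg_{s,h}=\sum_{l=0}^h\ \sum_s(\mathsf P_{s+l}-\mathsf P_{s+l+1})g_{s,h}.$$
The spaces $\mathcal V_s$ are nested. For fixed $l$, the differences $\mathsf P_{s+l}-\mathsf P_{s+l+1}$ are thus projectors onto mutually orthogonal subspaces. Each inner sum consequently has norm at most $\theta^h\|z\|_G$. Both claims follow from $\sum_{h\ge0}(h+2)\theta^h\le\beta$. ∎

### A.3 Proof of Lemma 4.2

**The event $\mathcal E_1$.** It suffices to consider the trajectory on which exploration never stops. By regularity, each coordinate sequence of $y(t)$, $x(t+1)$, $\xi(t)$ or $w(t+1)$ is the image of one standard normal vector $g$ under a linear map of norm at most $\sigma=1+\kappa/(1-\rho)$.

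The sum over $t\le n$ of a product of two such sequences is $g^{\mathsf T}Hg$, with $\|H\|_2\le\sigma^2$ and $\|H\|_F^2\le n\sigma^4$. The Hanson–Wright inequality [18] states that, for an absolute $c>0$,
$$\mathbb P(|g^{\mathsf T}Hg-\operatorname{tr}H|>s)\le2\exp\big(-c\min\{s^2/\|H\|_F^2,\ s/\|H\|_2\}\big).$$
There are at most $16q^2$ pairs of sequences and at most $T$ levels. Choose $c_1$ large. Since $n\ge\ell$, with probability at least $1-T^{-3}$ all these empirical second moments are within $\eta$ of their means. We work on this event, and take $c_3\ge1$ large enough that $8k\eta\le1$.

Since $\mathbb E[x(t+1)\xi(t)^{\mathsf T}]=B^0$, the estimate $\hat B$ is supported inside the support of $B^0$ and has entrywise error at most $2\eta$.

At $a=A^0_i$, the residual in (1) is $w_i(t+1)+(B^0_i-\hat B_i)u(t)$. So $A^0_i$ is feasible when $c_2=1+2k(\sigma^2+1)$. Let $h$ be the difference between a minimizer and $A^0_i$. Minimality and $k$-sparsity give $\|h\|_1\le2\sqrt k\|h\|_2$. Feasibility gives $\|\mathbb E_n[x(t)x(t)^{\mathsf T}]h\|_\infty\le2c_2\eta$. Since $\mathbb E[x(t)x(t)^{\mathsf T}]\succeq I$,
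$$\|h\|_2^2\le2c_2\eta\|h\|_1+\eta\|h\|_1^2\le4\sqrt k\,c_2\eta\|h\|_2+\tfrac12\|h\|_2^2.$$
Thus $\|h\|_2\le8\sqrt k\,c_2\eta$. Thresholding removes every entry outside the true support and leaves errors of at most $16\sqrt k\,c_2\eta$. Since $\eta\le c_1(c_3m)^{-1/2}$, the estimate is accurate for large $c_3$.

**The event $\mathcal E_2$.** By (6) and $N\succeq I$, we have $\|X_{j\nu}\|_2\le1/2$. Split $X_{j\nu}=[X',X'']$ into the columns up to time $t$ and the later columns. Gaussian integration gives
$$V_{j\nu}(z)=z^{\mathsf T}X'^{\mathsf T}(I-2X''X''^{\mathsf T})^{-1}X'z-\tfrac12\log\det(I-2X''X''^{\mathsf T}).\tag{12}$$
This is a convex quadratic function, so $\mathcal K_t$ is closed and convex.

Given the past, the mean of $\exp V_{j\nu}(v(1),\dots,v(t-1),w(t))$ is $\exp V_{j\nu}(v(1),\dots,v(t-1))$. By Markov's inequality, $w(t)$ violates each constraint of the second kind in (3) with probability at most $e^{-5\ell}$. A constraint of the first kind is trivial when $n_\nu=0$. Otherwise a Chernoff bound shows that it fails with probability at most $(\sqrt2e^{-25\ell/4})^{n_\nu}\le e^{-5\ell}$.

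There are at most $2qT$ constraints, so the complement of $\mathcal K_t$ has Gaussian measure at most $2(qT)^{-4}$. In particular $\mathcal K_t$ is nonempty. A union bound over $t$ completes the proof. ∎

### A.4 Proof of Lemma 4.3

Since $\gamma_i\ge1$, the test (2) gives $m(m+1)\ge T$. Hence $m\ge\sqrt T/2$.

Let $s=m_*/m$. Considering the cases $\pi_{(i)}\le s\gamma_i$ and $\pi_{(i)}>s\gamma_i$ separately gives
$$\frac{\pi_{(i)}\gamma_i}{\gamma_i+m}\le\frac{s\gamma_i^2}{\gamma_i+m}+\frac{\pi_{(i)}^2}{\pi_{(i)}+m_*}.$$
Summing, and using (2) and (4), we get $T\chi\le sqm+qm_*=2qm_*$.

For the last claim, fix $\nu$. Let $e_j$ be the squared Euclidean norm of the sequence $\hat ZP_\nu v$ at node $j$. At time $\tau$, (12) gives $V_{j\nu}(0,\dots,0)\le\frac T2\log2$. The potential then grows by at most $5\ell$ per step and ends at $\|X_{j\nu}v\|_2^2$. Thus $\|X_{j\nu}v\|_2^2\le6\ell T$, and so
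$$e_j\le E:=50\beta^2\ell T2^\nu\qquad\text{for every }j.$$
Also, (6) and the first constraint in (3) give
$$\sum_je_j\le\beta^22^{\nu+1}\|P_\nu v\|_2^2\le n_\nu E.$$
Together these imply $\sum_j\pi_je_j\le E\sum_{i\le n_\nu}\pi_{(i)}$.

For $i\le n_\nu$ we have $2^\nu\le\min\{\gamma_i,m\}\le2m\gamma_i/(\gamma_i+m)$. Therefore
$$\|\hat ZP_\nu v\|_\Pi^2\le100\beta^2\ell\,mT\chi.$$
There are at most $2\ell$ values of $\nu$, so the triangle inequality gives the claim. ∎

### A.5 Proof of Lemma 4.4

Part (a) follows from (7). For (b), use the identity
$$U_t-\hat U_t=\sum_{s<t}U_{t-1-s}(\Theta^0-\hat\Theta)\hat U_s.$$
Suppose the first bound in (b) holds for all $s<t$. Then the operator norm of this sum for $\|\cdot\|_\Pi$ is at most
$$\frac{2\kappa^2}{\sqrt m}\sum_{s<t}\rho^{t-1-s}\rho_1^s\le\frac{6\kappa^2}{(1-\rho)\sqrt m}\,\rho_1^t\le\kappa\rho_1^t,$$
because $m\ge m_0$. Both bounds in (b) follow by induction.

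Since $\rho_1<\theta$ and $N\preceq\Pi$, part (b) gives $\Gamma\preceq C_1\Pi$ for some constant $C_1\ge1$. Monotonicity of eigenvalues and $\pi\ge1$ give $\gamma_i\le C_1\pi_{(i)}$ for all $i$, which is (c).

Finally, if $m\ge C_1^2m_*$, then $T\psi_\gamma(m)\le C_1^2T\psi_\pi(m_*)\le qm$. This is (d). ∎

### A.6 Proof of Proposition 4.5

We add the penalty $\Pi/m$ to the stage cost. We first show that this moves the optimal response of each model only a little. We then compare the two penalized responses.

For $0\le\lambda\le1/m$, put
$$N_\lambda=N+\lambda\Pi,\qquad D_\lambda=\Pi(I+\lambda\Pi)^{-1},\qquad G=\Gamma+\Pi/m,$$
where $G$ is $p\times p$. Let $Z_\lambda$ and $\hat Z_\lambda$ be the optimal responses of the two models for the cost $N_\lambda$.

We have $\|\hat U_tx\|_N\le\theta^t\|x\|_\Gamma$ for $t<T$. With Lemma 4.4(b), (I1) and (I3), this shows that both $\|\hat U_tx\|_{N_\lambda}$ and $\|U_tx\|_{N_\lambda}$ are at most $C\theta^t\|x\|_G$. Lemma 4.1 yields
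$$\|Z_\lambda z\|_{N_\lambda}\le C\|z\|_G,\qquad\|\hat Z_\lambda z\|_{N_\lambda}\le C\|z\|_G.\tag{13}$$

**Step 1: a trace bound.** For positive semidefinite matrices with eigenvalues $\lambda_i(\cdot)$ in decreasing order, von Neumann's inequality states that $\operatorname{tr}(DH)\le\sum_i\lambda_i(D)\lambda_i(H)$ [19]. Also $\lambda_i(XHX^{\mathsf T})\le\|X\|_2^2\lambda_i(H)$.

Apply these facts to the two summands of $G$, noting that each eigenvalue is repeated $T$ times on sequences. For every $X\in\mathbb R^{qT\times pT}$ we obtain
$$\|D_\lambda^{1/2}XG^{1/2}\|_F^2\le T\|X\|_2^2\,f(\lambda),\qquad f(\lambda)=\sum_{i=1}^q\frac{\pi_{(i)}}{1+\lambda\pi_{(i)}}\Big(\gamma_i+\frac{\pi_{(i)}}m\Big).\tag{14}$$
Since $f$ is decreasing,
$$\frac{f(1/m)}m\le\int_0^{1/m}f(\lambda)\,d\lambda=\sum_i\Big(\gamma_i+\frac{\pi_{(i)}}m\Big)\log\Big(1+\frac{\pi_{(i)}}m\Big)\le C\ell\chi.\tag{15}$$
The last inequality uses three facts:

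- $\log(1+z)\le C\ell\min\{1,z\}$ for $0\le z\le\kappa q$.
- $\gamma_i\min\{1,\pi_{(i)}/m\}\le C\pi_{(i)}\min\{1,\gamma_i/m\}$, by Lemma 4.4(c).
- $\sum_i\pi_i/m\le2\chi$, because $\gamma_i\ge1$.

**Step 2: the effect of the penalty.** By (13) and $N\succeq I$, we can write $(I+\lambda\Pi)^{1/2}Z_\lambda=XG^{1/2}$ with $\|X\|_2\le C$. The same holds for $\hat Z_\lambda$. By (14),
$$\|Z_\lambda\|_\Pi^2\le CTf(\lambda),\qquad\|\hat Z_\lambda\|_\Pi^2\le CTf(\lambda).\tag{16}$$
Let $\varphi(\lambda)=\|Z_\lambda\|_{N_\lambda}^2$. For $\lambda'>\lambda$, optimality gives $\varphi(\lambda')-\varphi(\lambda)\le(\lambda'-\lambda)\|Z_\lambda\|_\Pi^2$. Summing over finer and finer partitions, and using (15) and (16), we get $\varphi(1/m)-\varphi(0)\le C\ell T\chi$. By (5),
$$\|Z_{1/m}-Z\|_N^2=\|Z_{1/m}\|_N^2-\|Z\|_N^2\le\varphi(1/m)-\varphi(0)\le C\ell T\chi.\tag{17}$$
The same argument bounds $\|\hat Z_{1/m}-\hat Z\|_N^2$.

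**Step 3: comparing the penalized responses.** Write $M=N_{1/m}$, $Z'=Z_{1/m}$ and $\hat Z'=\hat Z_{1/m}$. Note that $I+\Pi/m\preceq M\preceq2\Pi$. Set
$$Y=\hat Z'-Z'+\mathcal U\Delta\hat Z'.$$
Then $Y$ is causal and $\mathcal DY=0$. The matrix $Y-\hat{\mathcal U}\Delta Y$ is also causal, and $\hat{\mathcal D}$ annihilates it. Applying (5) in each model gives
$$\|Y\|_M^2=\langle\hat{\mathcal U}\Delta Y,\hat Z'\rangle_M+\langle Y,\mathcal U\Delta\hat Z'\rangle_M.\tag{18}$$
By Lemma 4.4(a), (16) and (15),
$$\|\mathcal U\Delta\hat Z'\|_M^2\le\frac Cm\|\hat Z'\|_\Pi^2\le C\ell T\chi.\tag{19}$$

For the first term in (18), Lemma 4.4 and (13) allow us to write
$$M^{1/2}\hat{\mathcal U}\Delta=m^{-1/2}X_1\Pi^{1/2},\qquad M^{1/2}\hat Z'=X_2G^{1/2},\qquad\|X_1\|_2,\ \|X_2\|_2\le C.$$
Since $\Pi^{1/2}=(I+\Pi/m)^{1/2}D_{1/m}^{1/2}$, Cauchy–Schwarz, (14) and (15) give
$$
\begin{aligned}
|\langle\hat{\mathcal U}\Delta Y,\hat Z'\rangle_M|&\le m^{-1/2}\,\|(I+\Pi/m)^{1/2}Y\|_F\,\|D_{1/m}^{1/2}X_1^{\mathsf T}X_2G^{1/2}\|_F\\
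&\le\|Y\|_M\sqrt{C\ell T\chi}.
\end{aligned}
$$
With (18) and (19), this shows $\|Y\|_M^2\le C\ell T\chi$. Hence $\|\hat Z'-Z'\|_N^2\le C\ell T\chi$. Combining this with (17) for both models proves the proposition. ∎
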